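# Learning k Concepts from an Arbitrary Sequence of Instance-level Relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

A must-link says that two objects belong to the same concept, and a cannot-link says that they do not. Yip proved that two disjoint concepts on $n$ objects are learnt from any $n-1$ oracle calls that each return new information, whoever chooses the calls. For $k\ge 3$ concepts the corresponding number was known to be quadratic. We determine it for all $n\ge k\ge 2$. It equals $t_{k-1}(n)+n-k+1$, where $t_{k-1}(n)$ is the number of edges of the balanced complete $(k-1)$-partite graph. At most $t_{k-1}(n)+\lceil n/(k-1)\rceil-1$ of the answers can be cannot-links, and this bound is also exact. Although complete inference is NP-hard, both bounds are met by a merging procedure that runs in polynomial time for fixed $k$. We also show that no choice of arguments avoids the quadratic cost when the learner depends mainly on equivalence calls, and we determine the number of calls for each individual target up to an additive $kn$.

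## 1 Introduction

This article studies how many relationships a learner has to pay for when it cannot choose them. Suppose pairs of records arrive in an order fixed by someone else, and each pair must be marked correctly as belonging to the same class or not. The learner can deduce some answers from earlier ones, and must obtain the others from an oracle. We want the largest number of oracle calls that this can require.

Let $X$ be a set of $n$ objects. The target $\mathbf c$ is a partition of $X$ into at most $k$ concepts, where $k$ is known. Two objects have a *must-link* if they are in the same concept, and a *cannot-link* otherwise. The task is to determine the *relationship graph*, that is, the relationship of every pair. We use the three oracles of Yip [25]:

- The active relationship oracle $AR$ takes a pair and returns its relationship.
- The passive relationship oracle $PR$ returns a random pair with its relationship.
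- The equivalence oracle $ER$ takes a partition into at most $k$ concepts. It accepts if this is the target. Otherwise it returns a pair on which the partition is wrong, with the true relationship.

Worst cases are taken over all pairs that $PR$ and $ER$ may return. An answer is *informative* if some partition into at most $k$ concepts agrees with all earlier answers but not with this one.

The main result of [25] (Theorem 1 there, with its strategy version, Theorem 2) is that for $k=2$, any $n-1$ informative calls determine the relationship graph. Section 8 of [25] shows that a linear bound is impossible for $k\ge3$, but gives no matching upper bound. We extend the theorem, with an exact bound, to every $k$.

Throughout, $r=k-1$, and $t(n)=t_r(n)$ is the number of edges of the complete $r$-partite graph on $n$ vertices whose parts differ in size by at most one. Define
$$T(n)=t(n)+n-r,\qquad S(n)=t(n)+\lceil n/r\rceil-1 .$$
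We prove that $T(n)$ is the greatest possible number of informative answers, and $S(n)$ the greatest possible number of informative cannot-links. For $k=2$ both equal $n-1$. For $k=3$ we get $T(n)=\lfloor n^2/4\rfloor+n-2$.

We need two identities. The first comes from deleting a vertex of a largest part, and the second from adding $w$ vertices to every part.

**Property 1** *Growth of $t$:*
$$t(n)-t(n-1)=n-\lceil n/r\rceil,\qquad t(N+rw)=t(N)+t(rw)+(r-1)wN .$$

## 2 Related work

Most work on this problem lets the learner choose the pairs. The worst case is then exactly $(k-1)n-\binom k2$ calls. This is Theorem 6 of [25]; see Liu and Mukherjee [16] for a proof for $AR$ calls through uniquely colorable graphs. Later studies treat the average case [19], oracles that lie [8], and few rounds of calls [7]. Gentile, Herbster and Pasteris [14] let an adversary choose the pairs, but their learner may guess and pays only for wrong guesses. These results do not bound the length of an arbitrary informative sequence.

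That length has been studied for general classes, as the cost of "knows what it knows" learning [15] and as the eluder dimension [20]. For systems of constraints it is essentially the chain length [3, 6], where the emphasis is on the order of growth.

For $k$ concepts, the best lower bound we know of is the example in Section 8 of [25], which has $t_{k-1}(n)$ cannot-links. The immediate upper bound is $t_k(n)+n$, since the cannot-links form a $k$-partite graph and the must-links form a forest. For three concepts these are about $n^2/4$ and $n^2/3$. The correct leading term can be obtained from the Erdős–Stone theorem [12], with an error of $o(n^2)$ for fixed $k$. We are not aware of an earlier exact formula for any $k\ge3$.

Our inference rules and vertex merging procedure are those of [25]. What is new is their analysis. Its closest relative is Dirac's extension [10] of Turán's theorem [23]: a graph on $n\ge k+1$ vertices with more than $t_{k-1}(n)$ edges contains $K_{k+1}$ minus an edge. That bounds the edges present at one moment. It does not bound the number of calls, because merges make edges coincide and so create room for new ones. Our induction borrows Turán's idea of splitting off a balanced clique. The degree threshold $1-1/(k-1)$ that separates our two cases also appears in Bollobás's work on unique colorability [4].

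Color-critical graphs pose a related problem, in which every edge must be essential regardless of order. Dense examples are due to Dirac [9] and Toft [22], and upper bounds to Stiebitz [21] and to Luo, Ma and Yang [18].

In Section 4 the oracle answers equivalence calls from an unsatisfiable system of constraints. This is a standard method [1, 2]. We combine it with Dirac's graphs, with the complete bipartite connection in Toft's construction, and with the known adversary for parity constraints on expanders [17, 24].

## 3 A general learning method

The learner keeps a partition of $X$ into *groups*, and a graph whose vertices are the groups. Initially every object is a group and there are no edges. An answer is *fresh* if its objects lie in two distinct non-adjacent groups. A *defective clique* is a set of $k+1$ groups among which at most one pair is non-adjacent.

The merging procedure ignores answers that are not fresh. It handles a fresh answer as follows.

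1. For a cannot-link, it joins the two groups by an edge.
2. For a must-link, it merges the two groups. A merged group inherits the neighbors of both.
3. It then merges the non-adjacent pair of a defective clique, and repeats this until no defective clique remains.

**Lemma 1** *Every group lies within one concept, and adjacent groups lie in different concepts. Every informative answer is fresh. All fresh answers together can be processed in $O(k^2n^{k+1})$ time and $O(n^2)$ space.*

*Proof.* Take any partition into at most $k$ concepts that agrees with the answers so far. The first statement holds for it by induction on the steps. In step 3, two of the $k+1$ groups lie in the same concept, so there is exactly one non-adjacent pair and merging it is correct. Hence all such partitions agree on every pair that is not fresh, which gives the second statement.

For the running time, keep an adjacency matrix and a queue of edges. A cannot-link queues its edge, and a merge queues all edges of the new group. For each queued edge that still exists, try all sets of $k-1$ further groups. If this reveals a defective clique, merge its non-adjacent pair and queue the edge again. There are $O(n^2)$ queue entries, and each takes $O(k^2n^{k-1})$ time. □

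For $k\ge3$ a fresh answer need not be informative. Complete inference is in fact NP-hard. One can decide whether a graph is $k$-colorable by presenting its edges one at a time as cannot-links, each time asking first whether a must-link is already implied. We will see that the incompleteness of the procedure costs nothing in the worst case.

The proof restricts a run to subsets of $X$. The reason for a merge may then disappear, so we need a slightly more general notion than a run. A *history* on $X$ starts with singleton groups and no edges, and consists of steps of three kinds. Each step acts on two distinct non-adjacent groups.

- A *link* names one object in each group and makes the groups adjacent.
- A *paid merge* merges the groups.
- A *free merge* also merges the groups.

Links and paid merges are the *counted* steps. They are allowed only when the current graph has no defective clique, whereas free merges are allowed at any time. The *cost* of a history is the number of counted steps. A run of the procedure is a history whose cost is the number of fresh answers.

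The *restriction* of a history to $Y\subseteq X$ keeps the links that have both objects in $Y$, and the merges in which both groups meet $Y$. We say that these steps *survive*. Each surviving step keeps its kind.

**Lemma 2** *The restriction of a history is a history. Moreover, let $A$ be a group at some moment, and consider the merges that formed $A$.*

*(a) For any $x\in A$, at most one of them fails to survive the removal of $x$.*

*(b) For $0<w<|A|$ there is a set $A^*\subset A$ of size $w$ such that all but at most one of them survive in $A^*$ or in $A-A^*$.*

*Proof.* At every moment, the groups of the restriction are the non-empty intersections of the original groups with $Y$, and its graph is a subgraph of the original graph. Both non-adjacency and the absence of defective cliques are therefore inherited.

For (a), only the merge of the singleton $\{x\}$ can be lost.

For (b), keep each group as a list, and concatenate the two lists at each merge. The merges that formed $A$ then correspond to the gaps between consecutive objects in the list of $A$. A merge survives in any set that contains the two objects beside its gap. Let $A^*$ consist of the first $w$ objects. □

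For a group $U$, let $\nu(U)$ be the number of objects in groups that are not adjacent to $U$, including the objects of $U$ itself. If some $\nu(U)$ is large, removing an object of $U$ loses few steps. The next lemma describes the graph when all these numbers are small.

**Lemma 3** *Suppose the graph is not complete and has no defective clique. Suppose also that*

*(i) any $r$ or fewer groups have a common neighbor, and*

*(ii) the values of $\nu$ on any $r$ pairwise adjacent groups sum to less than $n$.*

*Then there is a clique $\{A_1,\dots,A_{k-2},B,C\}$ with $|A_i|>|B|+|C|$ for every $i$, and at least two groups lie outside it.*

*Proof.* Since there is no defective clique,
$$\text{a group outside a } k\text{-clique is non-adjacent to at least two of its members.}\tag{1}$$
By (i) we can build a $k$-clique $Q$ one group at a time. The graph is not complete, so some group $V$ lies outside $Q$. Let $B,C$ be two members of $Q$ that are not adjacent to $V$, and let $A_1,\dots,A_{k-2}$ be the other members.

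By (i), the groups $V,A_1,\dots,A_{k-2}$ have a common neighbor $B'$. It differs from $B$ and $C$, because it is adjacent to $V$. So it lies outside $Q$, and by (1) it is adjacent to neither $B$ nor $C$.

In the same way, $B',A_1,\dots,A_{k-2}$ have a common neighbor $C'$, which lies outside $Q$ and is adjacent to neither $B$ nor $C$. Thus $Q'=\{A_1,\dots,A_{k-2},B',C'\}$ is a second $k$-clique.

Fix $i$, and sum $\nu$ over the $r$ members of $Q'$ other than $A_i$. An object in one of these members is counted by its own group. An object in a group outside $Q'$ is counted at least once, by (1). An object of $B\cup C$ is counted by both $B'$ and $C'$. The sum is therefore at least $n-|A_i|+|B|+|C|$. By (ii) it is less than $n$, which gives $|A_i|>|B|+|C|$. □

We can now bound the cost.

**Lemma 4** *Every history on $n\ge r$ objects (a) has cost at most $T(n)$, and (b) has at most $S(n)$ links.*

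*Proof.* For (b), declare all merges free. The result is still a history, and its cost is the number of links. In both parts we therefore bound the cost, by induction on $n$.

Call a pair of objects settled if they lie in the same group or in adjacent groups. A settled pair stays settled, and every counted step settles a new pair. So for $n=r$ the cost is at most $\binom r2=T(r)=S(r)$.

Let $n>r$. We may assume that there is a counted step, and discard everything after the last one. Let $G$ be the graph just before this last step. It is not complete and has no defective clique. Groups and the values of $\nu$ now refer to $G$. An object of a group $U$ is in at most $n-\nu(U)$ of the earlier links.

*Removing one object, part (a).* Suppose some group $U$ has $\nu(U)\ge\lceil n/r\rceil$. We remove an object $x\in U$.

If $|U|=1$, we lose the earlier links at $x$ and possibly the last step. If $|U|\ge2$, choose $x$ so that the last step does not name it. The last step then survives, and we lose the earlier links at $x$ and at most one merge, by Lemma 2(a). In both cases the cost drops by at most
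$$n-\lceil n/r\rceil+1=T(n)-T(n-1),$$
and induction finishes the proof.

If there is no such group, then $\nu(U)<n/r$ for every $U$. Conditions (i) and (ii) of Lemma 3 follow.

*Removing one object, part (b).* The last step is a link. Call a group *exceptional* if it is a singleton whose object is named by that link. There are at most two such groups, and they are non-adjacent. Put $D=\lceil (n-1)/r\rceil$. Property 1 gives $S(n)-S(n-1)=n-D$.

If a non-exceptional group has $\nu\ge D$, remove one of its objects that the last link does not name. If an exceptional group has $\nu\ge D+1$, remove its object. Either way at most $n-D$ links are lost, and induction finishes the proof.

Otherwise $\nu\le D$ on exceptional groups and $\nu\le D-1$ on all others. Note that $r(D-1)\le n-2$. For a set of at most $r$ groups with at most one exceptional member, the values of $\nu$ sum to at most $n-1$. This proves (ii), and proves (i) for such sets. If the set contains both exceptional groups, the sum is at most $n$, but the two exceptional objects are counted twice. Some object is then not counted at all, so (i) holds in this case too.

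*Splitting the objects, both parts.* In the remaining case Lemma 3 applies. Let $w=|B|+|C|$, and choose $A_i^*\subset A_i$ of size $w$ by Lemma 2(b). Put
$$X_1=B\cup C\cup A_1^*\cup\dots\cup A_{k-2}^*,\qquad X_2=X-X_1,\qquad N=|X_2|.$$
Then $|X_1|=rw$. The set $X_2$ meets every $A_i$ and contains two further groups, so $N\ge k$. The induction hypothesis thus applies to the restrictions to $X_1$ and $X_2$.

We claim that each $y\in X_2$ has at most $(r-1)w$ earlier links to $X_1$. If $y\in A_i$, it has no link to $A_i^*$. Otherwise, by (1), its group is non-adjacent to some $A_i$ or to both $B$ and $C$. In each case there are $w$ objects of $X_1$ to which $y$ has no link, which proves the claim.

Every group other than the $A_i$ lies wholly in $X_1$ or wholly in $X_2$. So the steps that survive in neither restriction consist of at most $(r-1)wN$ earlier links, at most one merge for each $A_i$, and possibly the last step.

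By Property 1, the cost in part (a) is at most
$$T(rw)+T(N)+(r-1)wN+(k-2)+1=t(n)+n-2r+r=T(n).$$
In part (b) merges are not counted, and the cost is at most
$$S(rw)+S(N)+(r-1)wN+1=t(n)+w+\lceil N/r\rceil-1=S(n).\qquad\square$$

The matching sequence begins with the example of [25] and continues it.

**Lemma 5** *Let the target have non-empty concepts $c_1,\dots,c_k$. Put $W_i=c_i$ for $i<r$, and $W_r=c_{k-1}\cup c_k$. There is a sequence of*
$$\sum_{i<j}|W_i||W_j|+n-r$$
*informative answers for this target.*

*Proof.* Choose $x_i\in W_i$ for each $i$. First report all pairs whose objects lie in different sets $W_i$. Then, for $i=1,\dots,r$ in turn, report $(x_i,x)$ for every other $x\in W_i$. For each answer we give a partition that agrees with the earlier answers but not with this one.

- For a pair $(x,y)$ of the first stage, take $W_1,\dots,W_r$ and move $x$ and $y$ together into a new concept.
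- For $(x_i,x)$ with $i<r$, take $W_1,\dots,W_r$ and move $x$ into a new concept.
- For $(x_r,x)$, take the target and move $x$ from one of $c_{k-1},c_k$ to the other. □

These lemmas combine into the main result.

**Theorem 1** *Let $n\ge k\ge2$. For every partition of $n$ objects into at most $k$ concepts, the merging procedure learns the relationship graph from any sequence of*
$$T(n)=t_{k-1}(n)+n-k+1$$
*calls to $AR$, $ER$ and $PR$ whose answers are informative, or even just fresh. It uses $O(k^2n^{k+1})$ time and $O(n^2)$ space. In any run, at most*
$$S(n)=t_{k-1}(n)+\left\lceil \frac{n}{k-1}\right\rceil-1$$
*fresh answers are cannot-links. Both numbers are attained by a single informative sequence, so no other method of inference can lower either of them.*

*Proof.* If $ER$ accepts, the target is known. Otherwise Lemmas 1 and 4 apply. If the graph were not complete after $T(n)$ fresh answers, asking about two non-adjacent groups would give one more, contrary to Lemma 4(a). So the graph is complete, and its groups are the concepts.

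For tightness, use Lemma 5 with $W_1,\dots,W_r$ as equal in size as possible, $W_r$ a largest one, and $c_k=\{x_r\}$. The sequence has $T(n)$ answers, of which $t(n)+|W_r|-1=S(n)$ are cannot-links. The last answer is informative, so the target is not determined before it. □

If $n\ge 2k-1$, then $|W_r|\ge3$ and every $|W_i|\ge2$ in this example. All the partitions used in Lemma 5 then have exactly $k$ non-empty concepts. In that range the theorem stays tight even if the learner is promised that no concept is empty.

Deleting answers from an informative sequence leaves it informative. Keeping only the cannot-links gives a statement about graph coloring.

**Corollary 1** *Add edges one at a time to the empty graph on $n\ge k$ vertices, so that the graph stays $k$-colorable and each edge eliminates at least one proper $k$-coloring. The greatest possible number of edges is exactly $S(n)$.*

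## 4 Active learning

Suppose now that the type of each call, $AR$ or $ER$, is imposed on the learner, which chooses only the arguments. For two concepts $n-1$ calls suffice under every such schedule [25, Theorem 2].

For $k$ concepts we use the following strategy until the graph is complete. For an $AR$ call, take objects from two distinct non-adjacent groups. For an $ER$ call, take a proper $k$-coloring of the graph and submit its color classes. Such a coloring exists by Lemma 1, although we do not claim that it can be found efficiently. It is correct on every pair that is not fresh, so any counter-example is fresh.

A better choice of arguments can help only a little. Call a graph *critical* if it is not $k$-colorable, but becomes so when any one edge is deleted.

**Lemma 6** *If there is a critical graph $H$ with at most $n$ vertices and with $m$ edges, then every deterministic learner that uses only $ER$ needs at least $m-1$ calls in the worst case.*

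*Proof.* Place $H$ on the objects. Every submitted partition puts the ends of some edge of $H$ in one concept, and the oracle returns that edge as a cannot-link. After at most $m-2$ calls, two edges $e$ and $e'$ have not been returned. Proper $k$-colorings of $H-e$ and of $H-e'$ both agree with all the answers. They disagree on $e$. □

**Theorem 2** *For $n\ge k\ge2$, the strategy above learns the relationship graph in at most $T(n)$ calls under every schedule of $AR$ and $ER$ calls. Conversely, let $k\ge5$, $j=\lfloor (k+1)/3\rfloor$ and $n\ge3j+2$. Under the schedule that has only $ER$ calls, every deterministic learner needs at least*
$$\left(1-\frac1j\right)\frac{(n-2j-2)^2}{2}$$
*calls in the worst case.*

*Proof.* The first statement follows from Theorem 1. For the second we use Dirac's construction [9]. Let $\ell$ be the largest odd integer not exceeding $(n-2)/j$. Take $j$ cycles of length $\ell$ and $k+1-3j\le2$ single vertices, and add all edges between different pieces. The chromatic number is $k+1$.

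Deleting a cycle edge saves a color on that cycle. Deleting an edge $uv$ between two pieces also saves a color: color these pieces so that $u$ and $v$ each have a color of their own, and identify the two colors. The graph is therefore critical. It has more than $\binom j2\ell^2$ edges, and $j\ell\ge n-2j-2$. Lemma 6 gives the bound. □

For $n\ge k^2$ and large $k$, the two bounds differ by a factor of $1+O(1/k)$.

The next result covers every $k\ge3$. It shows that the quadratic cost remains even when a small linear number of $AR$ calls is allowed. We use two standard facts.

- There is a constant $h>0$ such that, for every large even $N$, some 3-regular graph on $N$ vertices has at least $h|Z|$ edges leaving every vertex set $Z$ with $|Z|\le N/2$ [5].
- Fix a triangle whose vertices are colored $0,1,2$, and read color $0$ as false and color $2$ as true. Every Boolean relation has a *gadget*. This is a graph that contains the triangle and one terminal for each variable, such that a coloring of the terminals extends to a proper 3-coloring exactly when it encodes a tuple of the relation. One obtains it by applying the usual reduction from satisfiability to 3-colorability [13] to a formula for the relation.

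**Theorem 3** *There are absolute constants $\varepsilon>0$ and $n_0$ such that the following holds for all $k\ge3$ and $n\ge k+n_0$. Every deterministic learner that uses $AR$ and $ER$ can be forced to make either at least $\varepsilon(n-k)$ calls to $AR$ or at least $\varepsilon(n-k)^2$ calls to $ER$.*

*Proof.* Let $\Gamma$ be an expander on $N$ vertices as above. Give one vertex charge 1 and all others charge 0. Create a terminal for each edge of $\Gamma$, and a terminal called a *flag* for each vertex. At each vertex add a gadget that makes the flag true exactly when the sum modulo 2 of the three incident edge values differs from the charge. Every edge is counted at two vertices, so the number of true flags is always odd.

Make a second copy of this construction on the same triangle, with colors 0 and 1 exchanged. True flags have color 2 in both copies. False flags have color 0 in the first copy and color 1 in the second. Join every flag of the first copy to every flag of the second. Finally, add $k-3$ vertices adjacent to each other and to everything else.

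The resulting graph $H$ is not $k$-colorable, since two adjacent flags would both have color 2. It has $k+O(N)$ vertices, so we can take $N=\Theta(n-k)$. The adversary fixes the colors of the triangle and of the $k-3$ added vertices, and gives color 0 to all objects outside $H$. It answers each $ER$ call with an edge of $H$, as in Lemma 6.

To answer $AR$ calls, assign each remaining object to a vertex of its copy of $\Gamma$. Flags and gadget interiors go to their own vertex, and an edge terminal goes to one endpoint. Mark a vertex when one of its objects occurs in an $AR$ call.

Suppose $q$ vertices of a copy are marked, and delete them. The remaining components of size at most $N/2$ have total size at most $3q/h$, since all edges leaving them end at marked vertices. As long as $q(1+3/h)<N/2$, there is therefore a unique component with more than $N/2$ vertices. Call it *live*. The live component only shrinks as more vertices are marked.

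In each copy, the adversary keeps fixed values on all edges that are not inside the live component, such that all flags outside that component are false. For any live vertex $v$, these values extend to an assignment whose only true flag is at $v$. Indeed, any extension has an odd number of true flags, all of them live, and flipping the edges of a path in the live component switches only the flags at its ends.

When the live component shrinks, the adversary takes such an extension for a vertex of the new component, and uses it to fix the edges that are no longer inside. It also uses one fixed extension of each gadget for each tuple of terminal values. All objects of marked vertices then have fixed colors, and these colors answer the $AR$ call.

Now choose a live vertex in each copy. There is a $k$-coloring that agrees with all fixed colors and violates only the edge of $H$ between these two flags. It agrees with every answer unless $ER$ has returned that edge. There are more than $N^2/4$ choices, and they give distinct relationship graphs. So the learner cannot finish before it has made $\Omega(N)$ calls to $AR$ or at least $N^2/4-1$ calls to $ER$. □

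The limit of $k$ concepts on the argument of $ER$ matters in Theorems 2 and 3. Without it, the learner could submit its current groups, and every counter-example would cause a merge.

## 5 Passive learning

A passive oracle can produce any of the sequences above. Give the $i$-th pair of the sequence a probability proportional to $\delta^i$. As $\delta\to0$, the pairs make their first appearances in the prescribed order with probability tending to 1. Thus $T(n)$ is also the supremum, over targets and distributions, of the expected number of informative $PR$ answers.

For a particular target the number may be much smaller. Let $\mathbf c$ have concept sizes $n_1\ge\dots\ge n_k\ge1$, and let $L(\mathbf c)$ be the greatest length of an informative sequence for $\mathbf c$. Define
$$F(\mathbf c)=\sum_{i<j}n_in_j-n_{k-1}n_k+n-k+1 .$$
This is the length of the sequence in Lemma 5.

A *transversal* consists of one object from each concept. Call it *complete* if all its pairs are reported as fresh cannot-links during the run.

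**Lemma 7** *In any run, the fraction of transversals that are complete is at most $k(k-1)/n_k$.*

*Proof.* Fix two concepts $c_i,c_j$ and a set $R$ with one object from each of the others. Consider the pairs $(x,y)\in c_i\times c_j$ for which $R\cup\{x,y\}$ is complete and $(x,y)$ is the last of its pairs to be reported. We claim that these pairs form a forest.

Suppose they contain a cycle, and consider the moment before its last pair $(x,y)$ is reported. The rest of the cycle is a path $x=u_0,u_1,\dots,u_p=y$ with $p$ odd. All edges of this path, all pairs inside $R$, and all pairs between $R$ and the path have already been reported.

The objects $u_s$ and $u_{s+2}$ lie in one group, because otherwise the groups of $R\cup\{u_s,u_{s+1},u_{s+2}\}$ would form a defective clique. Hence $x$ is in the group of $u_{p-1}$, which is adjacent to the group of $y$. So $(x,y)$ is not fresh, a contradiction.

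There are thus fewer than $n_i+n_j$ such pairs for each $R$. Classifying the complete transversals by their last pair, we find that their fraction is at most
$$\sum_{i<j}\frac{n_i+n_j}{n_in_j}\le\frac{k(k-1)}{n_k}.\qquad\square$$

**Theorem 4** *For every target with $k$ non-empty concepts,*
$$F(\mathbf c)\le L(\mathbf c)\le F(\mathbf c)+kn .$$
*If $k=2$ or $n_{k-2}\ge n_{k-1}+n_k$, then $L(\mathbf c)=F(\mathbf c)$. The upper bounds also hold for fresh answers.*

*Proof.* The lower bound is Lemma 5. For the upper bound, let $M$ be the number of pairs in different concepts that are never reported as fresh answers. Each such pair lies in at most a fraction $1/(n_{k-1}n_k)$ of the transversals. By Lemma 7,
$$M\ge n_{k-1}n_k-k(k-1)n_{k-1}\ge n_{k-1}n_k-kn .$$
There are $\sum_{i<j}n_in_j-M$ fresh cannot-links and at most $n-k$ fresh must-links. Their total is at most $F(\mathbf c)+kn$.

For the equality, put $w=n_{k-1}+n_k$. Let $Y$ contain the two smallest concepts and $w$ objects from each of the others, so that $|Y|=rw$. By Lemma 4, the restriction of the run to $Y$ has cost at most $\binom r2w^2+rw-r$.

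A link that is not inside $Y$ joins two different sets $W_i$ of Lemma 5. There are at most $\sum_{i<j}|W_i||W_j|-\binom r2w^2$ such links. By Lemma 2(a), at most $n-rw$ merges are lost in the restriction. The three quantities add up to $F(\mathbf c)$. □

## 6 Discussion and future work

Theorem 1 extends the call count of [25] exactly, but not its linear running time. Our procedure searches for defective cliques, so the exponent in its running time grows with $k$. We do not know whether an online learner can meet the bound $T(n)$ in time polynomial in both $n$ and $k$.

Two gaps remain in the other results. We have not determined the leading constant for learning with $ER$ alone. By Lemma 6 it is at least the corresponding constant for critical graphs, a question that goes back to Erdős [11]. We also do not know whether $L(\mathbf c)=F(\mathbf c)$ holds without the condition on the sizes in Theorem 4.

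## 7 Summary and conclusion

We have determined how many informative relationships can be received before $k$ disjoint concepts are known. The answer is $t_{k-1}(n)+n-k+1$ for all $n\ge k\ge2$, and the case $k=2$ is the bound $n-1$ of [25]. The same induction gives the exact number of informative cannot-links.

For active learning, we have shown that this number of calls suffices under every schedule of $AR$ and $ER$ calls. With three or more concepts, a learner must make either linearly many $AR$ calls or quadratically many $ER$ calls. For passive learning, we have expressed the cost of each target through the sizes of its concepts, up to an additive $kn$.

In the worst case, therefore, merging groups and completing defective cliques saves as many calls as complete logical inference does.

## References

[1] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5, 1990.

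[2] J. L. Balcázar, J. Castro, D. Guijarro, and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 288, 2002.

[3] C. Bessiere, C. Carbonnel, and G. Katsirelos. Chain length and CSPs learnable with few queries. In *AAAI Conference on Artificial Intelligence*, 2020.

[4] B. Bollobás. Uniquely colorable graphs. *Journal of Combinatorial Theory, Series B*, 25, 1978.

[5] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.

[6] J. Brakensiek and V. Guruswami. Redundancy is all you need. In *ACM Symposium on Theory of Computing*, 2025.

[7] D. Chakrabarty, A. Dudeja, and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

[8] A. F. DePavia, O. Medrano Martín del Campo, and E. Tani. Error-tolerant exact query learning of finite set partitions with same-cluster oracle. arXiv:2305.13402, 2023.

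[9] G. A. Dirac. A property of 4-chromatic graphs and some remarks on critical graphs. *Journal of the London Mathematical Society*, 27, 1952.

[10] G. A. Dirac. Extensions of Turán's theorem on graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 14, 1963.

[11] P. Erdős. Problems and results in chromatic graph theory. In *Proof Techniques in Graph Theory*. Academic Press, 1969.

[12] P. Erdős and A. H. Stone. On the structure of linear graphs. *Bulletin of the American Mathematical Society*, 52, 1946.

[13] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

[14] C. Gentile, M. Herbster, and S. Pasteris. Online similarity prediction of networked data from known and unknown graphs. In *Conference on Learning Theory*, 2013.

[15] L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: a framework for self-aware learning. In *International Conference on Machine Learning*, 2008.

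[16] X. Liu and S. Mukherjee. Tight query complexity bounds for learning graph partitions. In *Conference on Learning Theory*, 2022.

[17] L. Lovász, M. Naor, I. Newman, and A. Wigderson. Search problems in the decision tree model. *SIAM Journal on Discrete Mathematics*, 8, 1995.

[18] C. Luo, J. Ma, and T. Yang. On the maximum number of edges in $k$-critical graphs. *Combinatorics, Probability and Computing*, 32, 2023.

[19] Q. Lutz, É. de Panafieu, A. Scott, and M. Stein. Active clustering for labeling training data. In *Advances in Neural Information Processing Systems*, 2021.

[20] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems*, 2013.

[21] M. Stiebitz. Subgraphs of colour-critical graphs. *Combinatorica*, 7, 1987.

[22] B. Toft. On the maximal number of edges of critical $k$-chromatic graphs. *Studia Scientiarum Mathematicarum Hungarica*, 5, 1970.

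[23] P. Turán. On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok*, 48, 1941.

[24] A. Urquhart. Hard examples for resolution. *Journal of the ACM*, 34, 1987.

[25] K. Y.-L. Yip. Learning from instance-level relationships. Manuscript, March 29, 2006.
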